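# Minimax Regret for Decentralized Generalized Nash Equilibrium Learning with Delayed Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly monotone online games whose costs and coupled constraints change over time and are observed only through delayed function values. Let $T$ be the horizon, $V\ge1$ a known bound on the path variation of the variational equilibria, and $D\le T/V$ the latency caused by player-dependent feedback and communication delays. We give a distributed algorithm whose expected dynamic regrets and constraint violation are
$$\tilde{\mathcal O}\big(T^{4/5}V^{1/5}+\sqrt{DTV}\big),$$
with polynomial dependence on the dimension. We also prove a lower bound for every network of at least three players and every delay profile. It matches up to polylogarithmic factors when the dimension is logarithmic in $T$, and up to $T^{\varepsilon}$ in a fixed dimension depending on $\varepsilon$. The term $\sqrt{DTV}$ is necessary even with known quadratic costs and affine constraints, where gradient feedback would give order $DV$. Finally, an example shows that the primal-dual method previously proposed for this problem can have linear regret although the equilibrium never moves.

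## I. Introduction

When self-interested players share a limited resource, their natural operating point is a generalized Nash equilibrium (GNE). In an online game, costs and resource constraints vary, and the players must follow a moving GNE using past observations. Distributed methods with gradient feedback were proposed in [2], [3].

Meng, Li and Chen [1] formulated the bandit version of this problem. Each player observes one value of its cost and one value of its share of the constraint, possibly after a common delay $\tau$. The only quantity assumed to vary slowly is the equilibrium, whose path variation is $\Phi_T$. They state regret and violation bounds of order $T^{13/14}\sqrt{(\tau+1)(1+\Phi_T)}$. They leave open how to improve the rate, how to allow player-dependent delays, and how to handle communication delays.

Other work covers parts of this model. Static regret with time-varying constraints is studied in [4]. Heterogeneous delays are allowed in [5], whose updates use gradients. Payoff-based rates for a fixed game with linear coupled constraints appear in [6]. Without coupled constraints, bandit learning has been analyzed in fixed games [7], [8], in time-varying games [9], and under delays [10], [11]. Non-stationary single-agent problems are treated in [12], [13]. To our knowledge, neither the optimal rate nor the true cost of delay was known for the model of [1].

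The contributions of this paper are as follows.

1) We give a distributed algorithm attaining $\tilde{\mathcal O}(T^{4/5}V^{1/5}+\sqrt{DTV})$ whenever $\Phi_T\le V$. Costs, constraints and multipliers may change abruptly in every round.

2) We prove lower bounds for both terms, in the signed regret and long-term violation used in [1]. Thus latency does not affect the minimax exponents up to $D=(T/V)^{3/5}$, and costs $\sqrt{DTV}$ beyond that point. Together with 1), this answers the three questions of [1].

3) We give a counterexample to Theorem 1 of [1], which explains why a different method is needed.

We use several established tools: exact penalties [14], one-point estimates [15] with the feasibility adjustment of [7], cutting-plane certificates [16], proximal extragradient steps [17], and moment matching [18], [19]. The upper bound combines two smoothing radii with a split-sample certificate step that remains valid when every query meets a different game. The delay lower bound hides the equilibrium behind random affine constraints.

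Section II sets up the problem. Sections III and IV contain the upper and lower bounds. Section V gives the counterexample, and Section VI concludes.

*Notations.* We write $[N]=\{1,\dots,N\}$. The norm is Euclidean, $\mathbb B^n$ is the unit ball, $\Pi_X$ is the projection onto $X$, and $[\cdot]_+$ is the entrywise positive part. Total variation distance is $\mathrm{TV}$. The letter $C$ denotes positive quantities bounded by an absolute power of the parameter $\kappa\ge2$ introduced below. Its value may change between occurrences.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Player $i\in[N]$ chooses $x_{i,t}\in X_i\subset\mathbb R^{n_i}$ in round $t\in[T]$. Put $X=\prod_iX_i$ and $n=\sum_in_i$. Its cost is $f_{i,t}:X\to\mathbb R$, and the coupled constraint is
$$g_t(x):=\sum_{i=1}^Ng_{i,t}(x_i)\le\mathbf 0_m .$$
The sequence of games is fixed in advance and unknown to the players.

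The values $f_{j,t}(x_t)$ and $g_{j,t}(x_{j,t})$ reach player $j$ at the end of round $t+\tau_j$. Players communicate over a strongly connected graph, each edge having a nonnegative integer delay. They may share a random seed. If $d(j,i)$ is the least total delay of a path from $j$ to $i$, the *latency* is
$$D:=1+\max_{i,j}\{\tau_j+d(j,i)\}.\tag{1}$$
A sum of local observations can be gathered at one player and returned to everyone within $2D$ rounds.

**Assumption 1.** We have $n\le\kappa$. Each $X_i$ is compact and convex and contains $[-1/\kappa,1/\kappa]^{n_i}$, and $X\subseteq\kappa\mathbb B^n$. The cost $f_{i,t}$ is measurable and differentiable in $x_i$. The components of $g_{i,t}$ are convex, and $g_t$ is $\kappa$-Lipschitz. Moreover, $|f_{i,t}|\le\kappa$ and $\|g_{i,t}\|\le\kappa$.

**Assumption 2.** On $X$, the pseudo-gradient $F_t:=\mathrm{col}(\nabla_1f_{1,t},\dots,\nabla_Nf_{N,t})$ is bounded by $\kappa$, is $\kappa$-Lipschitz, and is $\mu$-strongly monotone with $\mu=1/\kappa$.

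**Assumption 3.** There are $x_t^*\in X$ and $\lambda_t^*\ge0$ with $g_t(x_t^*)\le0$, $\|\lambda_t^*\|\le\kappa$, and
$$\langle F_t(x_t^*),x-x_t^*\rangle+\langle\lambda_t^*,g_t(x)\rangle\ge0\qquad\forall x\in X.\tag{2}$$

Thus $x_t^*$ is the unique variational GNE and has a bounded multiplier. A uniform Slater margin gives such a bound. These are the regularity conditions of [1], with all constants collected in $\kappa$ and without differentiability of $g_t$.

Following [1], define
$$Reg_i(T):=\sum_{t=1}^T\big(f_{i,t}(x_{i,t},x_{-i,t}^*)-f_{i,t}(x_t^*)\big),\qquad R_g(T):=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|,$$
and $\Phi_T:=\sum_{t<T}\|x_{t+1}^*-x_t^*\|$. The tracking error $Err(T):=\sum_t\|x_t-x_t^*\|$ controls both measures:
$$|Reg_i(T)|\le\kappa\,Err(T),\qquad R_g(T)\le\sum_t\|[g_t(x_t)]_+\|\le\kappa\,Err(T).\tag{3}$$

Throughout, $V\ge1$ and $DV\le T$. For a given network and delay profile, the minimax value is
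$$\mathfrak R_\kappa(T,V):=\inf_{\text{algorithms}}\ \sup_{\text{games}}\ \max\big\{\mathbf E[Reg_1(T)],\dots,\mathbf E[Reg_N(T)],\mathbf E[R_g(T)]\big\}.$$
The supremum is over games satisfying Assumptions 1–3 and $\Phi_T\le V$. Algorithms may know $T$, $V$, $\kappa$, the delays, the network and the action sets.

### B. Exact Penalty

Let $P_t(x):=\kappa\|[g_t(x)]_+\|$. This function is convex and $\kappa^2$-Lipschitz.

**Lemma 1.** For every $x\in X$,
$$\langle F_t(x),x-x_t^*\rangle+P_t(x)\ge\mu\|x-x_t^*\|^2,\qquad 0\le P_t(x)\le\kappa^2\|x-x_t^*\|.\tag{4}$$

*Proof:* The first inequality follows from (2), strong monotonicity, and $\langle\lambda_t^*,g_t(x)\rangle\le P_t(x)$. The second follows from $P_t(x_t^*)=0$. ∎

### C. Gradient Approximation

Let $u\in[-1,1]^n$ have independent coordinates with density $\cos^2(\pi s/2)$. Let $\psi(s)=\pi\tan(\pi s/2)$ act entrywise. Each coordinate of $\psi(u)$ has second moment $\pi^2$. For $p\in X$ and $0<\rho\le1/\kappa$,
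$$x=(1-\kappa\rho)p+\rho u\quad\text{satisfies}\quad x\in X,\quad\|x-p\|\le C\rho.\tag{5}$$
The density vanishes at $\pm1$ and has logarithmic derivative $-\psi$. Integration by parts therefore gives
$$\mathbf E[f_{i,t}(x)\psi(u_i)]=\rho\,\mathbf E[\nabla_if_{i,t}(x)],\qquad\mathbf E[P_t(x)\psi(u)]=\rho\,\mathbf E[\nabla P_t(x)].\tag{6}$$
Here $\nabla P_t(x)$ exists almost surely.

## III. Distributed Bandit Feedback with Delays

Choose an accuracy $\delta\in(0,1/\kappa]$ and a parameter $\theta\in[\delta,1]$. Set
$$\alpha=\frac{\delta^2}{\theta},\qquad K=1+\Big\lceil3n\ln\frac1\theta\Big\rceil,\qquad B=\Big\lceil\frac{C_1K\alpha}{\delta^4}\Big\rceil,\qquad M=4\kappa^3,\tag{7}$$
where $C_1$ is a sufficiently large absolute power of $\kappa$. Note that $\delta^2\le\alpha\le\delta$.

---

**Algorithm 1: Distributed Two-Radius Certificate Play**

**Initialization:** Set the center $c=0$. Player $i$ stores the block $c_i$.

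**Iteration:** A stage consists of $K$ windows, each of $B+4D$ rounds. Start the stage with $Q_1=M\mathbb B^n$. In window $k\in[K]$:

1. Let $y_k$ be the centroid of $Q_k$. Player $i$ computes
$$z_{i,k}=c_i+4\alpha y_{i,k},\qquad p_{i,k}=\Pi_{X_i}(z_{i,k}),\qquad\nu_{i,k}=2\kappa^2\frac{z_{i,k}-p_{i,k}}{\|z_{i,k}-p_{i,k}\|},$$
with $0/0=0$.

2. In each of the first $B$ rounds, draw a fresh common label $(a_t,b_t)$ uniformly from $\{1,2\}^2$, and put $\rho_t=\delta^{b_t}$. Player $i$ independently draws $u_{i,t}$ as in Section II-C and plays
$$x_{i,t}=(1-\kappa\rho_t)p_{i,k}+\rho_tu_{i,t}.$$
In the remaining $4D$ rounds it plays $c_i$.

3. The network computes the sums $g_t(x_t)$ for the $B$ sampling rounds. Put $h_{i,t}=f_{i,t}(x_t)$ if $b_t=1$, and $h_{i,t}=P_t(x_t)$ if $b_t=2$. Player $i$ forms
$$\hat G_{i,k}^{a}=\nu_{i,k}+\frac4B\sum_{t:\,a_t=a}\frac{h_{i,t}\,\psi(u_{i,t})}{\rho_t},\qquad a=1,2.\tag{8}$$

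4. Put $H_k=\hat G_k^1+y_k$. The network computes $\langle H_k,H_l\rangle=\sum_i\langle H_{i,k},H_{i,l}\rangle$ for $l\le k$. Set
$$Q_{k+1}=\{y\in Q_k:\langle H_k,y-y_k\rangle\le0\}.$$

At the end of the stage, let $(\pi_k)$ be the least-norm probability vector minimizing
$$\mathcal E(\pi):=\sum_k\pi_k\langle H_k,y_k\rangle+M\Big\|\sum_k\pi_kH_k\Big\|.$$
Player $i$ replaces $c_i$ by
$$c_i^+=\Pi_{X_i}\Big(c_i-\alpha\sum_k\pi_k\hat G_{i,k}^2\Big).\tag{9}$$

---

The two radii have different purposes. Smoothing a cost at radius $\delta$ contributes $\delta^2$ to the squared tracking error. The nonsmooth penalty needs radius $\delta^2$ for the same accuracy. This smaller radius is affordable because the penalty is small near the equilibrium, by (4).

An ordinary subgradient step would need stepsize $\delta^2$, which is too slow under long delays. The weights $\pi_k$ permit stepsize $\delta$. They are selected using the samples $a_t=1$ and applied to the samples $a_t=2$, which controls the selection bias.

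The algorithm uses only network sums, and steps 3 and 4 fit into the $4D$ waiting rounds. Indeed, $Q_k$ is symmetric about the span of $H_1,\dots,H_{k-1}$, so $y_k$ lies in that span. The construction commutes with orthogonal maps, and families with equal Gram matrices differ by such a map. Hence the Gram matrix determines coefficients expressing $y_k$ in terms of $H_1,\dots,H_{k-1}$. It also determines $\mathcal E$. Each player can therefore compute its own blocks and the weights.

Three lemmas prepare the main bound. Assumptions 1–3 are in force throughout this section.

**Lemma 2.** Condition on the history before a window and omit its index. Fix $x\in X$, and let $v$ be the maximum of $\|x_t^*-x\|$ over the window. Both estimates in (8) have the same mean $G$, with $\|G\|\le M$, and
$$\langle G,z-x\rangle\ge\frac\mu4\|p-x\|^2-C(\delta^2+v),\tag{10}$$
$$\mathbf E\|\hat G^a-G\|^2\le\frac{C(\|p-x\|^2+\delta^2+v)}{B\delta^4},\tag{11}$$
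$$\mathbf E\big\|\mathbf E[\hat G^2\mid\text{labels}]-G\big\|^2\le\frac CB.\tag{12}$$

*Proof:* See Appendix A. ∎

**Lemma 3.** For any vectors $G_1,\dots,G_K\in M\mathbb B^n$, the weights chosen in a stage satisfy
$$\sum_k\pi_k\langle G_k,y_k\rangle+\frac14\Big\|\sum_k\pi_kG_k\Big\|^2\le5\theta M^2+2\max_k\|\hat G_k^1-G_k\|^2.\tag{13}$$

*Proof:* See Appendix B. ∎

Lemma 3 does not require the $G_k$ to come from one operator. This is what allows the game to change between windows.

**Lemma 4.** Let $x$ be the equilibrium in the first round of a stage. Suppose $\|x_t^*-x\|\le v$ throughout the stage. Conditionally on the earlier history,
$$\mathbf E\|c^+-x\|^2\le\Big(1-\frac{\mu\alpha}8\Big)\|c-x\|^2+C\alpha(\delta^2+v).$$

*Proof:* See Appendix C. ∎

**Theorem 1.** Algorithm 1 with parameters (7) satisfies
$$\mathbf E[Err(T)]\le C\Big(T\delta+(1+\Phi_T)\Big(\frac{K^2}{\delta^4}+\frac{KD\theta}{\delta^2}\Big)\Big).\tag{14}$$
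The same bound holds for $\mathbf E|Reg_i(T)|$, for $\mathbf E[R_g(T)]$, and for $\mathbf E\sum_t\|[g_t(x_t)]_+\|$.

*Proof:* Let $\ell=K(B+4D)$ and $S=\lceil T/\ell\rceil$. Repeat the last game to complete stage $S$. For stage $s$, let $c_s$ be its center, $x^{(s)}$ its first equilibrium, and $v_s$ the sum of $\|x_{t+1}^*-x_t^*\|$ over its rounds. Put
$$e_s=\big(\mathbf E\|c_s-x^{(s)}\|^2+\delta^2\big)^{1/2}.$$
Lemma 4 and Minkowski's inequality give
$$e_{s+1}\le\sqrt{(1-\mu\alpha/8)e_s^2+C\alpha(\delta^2+v_s)}+v_s .$$
Using $\sqrt A\le(A+e_s^2)/(2e_s)$ and $e_s\ge\delta\ge\alpha$, we obtain
$$e_{s+1}\le(1-\mu\alpha/16)e_s+C\alpha\delta+Cv_s.$$
Summation yields $\sum_se_s\le CS\delta+C(1+\Phi_T)/\alpha$.

Every action in stage $s$ is within $C\delta$ of $c_s$. Hence
$$\mathbf E[Err(T)]\le\ell\sum_s(e_s+v_s+C\delta)\le CT\delta+C(1+\Phi_T)\ell/\alpha .$$
Substituting (7) proves (14). The other claims follow from (3). ∎

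**Corollary 1.** Suppose $\Phi_T\le V$, and take
$$\theta=\delta=\kappa^{-1}\max\{(V/T)^{1/5},(DV/T)^{1/2}\}.$$
Then all the quantities in Theorem 1, and hence $\mathfrak R_\kappa(T,V)$, are at most
$$C\ln^2(2T)\,\big(T^{4/5}V^{1/5}+\sqrt{DTV}\big).$$

*Proof:* Substitute in (14) and use $K\le C\ln(2T)$. ∎

**Corollary 2.** Suppose $\Phi_T\le V$. With $\theta=1$ and $\delta=\kappa^{-1}\max\{(V/T)^{1/5},(DV/T)^{1/3}\}$, the same quantities are at most
$$C\big(T^{4/5}V^{1/5}+T^{2/3}(DV)^{1/3}\big).$$

*Proof:* Substitute in (14) with $K=1$. ∎

**Remark 1.** For $\theta=1$ we have $y_1=0$ and $\pi_1=1$. The method is then projected gradient play, and only constraint values need to be communicated. This version has sublinear regret whenever $DV=o(T)$, and attains $T^{4/5}V^{1/5}$ for $D\le(T/V)^{2/5}$. Both versions also tolerate time-varying delays, provided each network sum finishes within $2D$ rounds.

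## IV. Lower Bounds

Fix any network with $N\ge3$ and any delay profile. Messages and computation are unrestricted. Let $q$ be a positive multiple of $4$, assume $\kappa\ge10(N+q)$, and put
$$\epsilon=(2T)^{-2/q},\qquad\sigma=\frac1{8q\sqrt{\ln(qT)}}.\tag{15}$$

A lower bound on tracking error would not suffice here, because errors of opposite signs can cancel in $Reg_i$ and $R_g$. We instead construct two environments that remain indistinguishable over the whole horizon, but divide a shared resource differently between two players.

The first construction isolates delay. The constraints have random slopes, which act as observation noise everywhere except near one point. That point moves by about $DV/T$ every $D$ rounds, so it has moved again by the time its location can be used. The noise hides a shift of nearly this size in the constraints. Two nearly parallel constraints convert the shift into an equilibrium displacement of nearly $\sqrt{DV/T}$.

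**Lemma 5.** We have
$$\mathfrak R_\kappa(T,V)\ge\frac{\epsilon\sqrt\sigma}{12q^{3/2}}\sqrt{DTV}-1 .$$
This holds even if every cost is known to be $\frac12\|x_i-\mathbf 1\|^2$ and all constraints are affine with Slater margin $1/2$.

*Proof:* See Appendices D and E. ∎

The second construction isolates drift. It uses blocks as in single-agent lower bounds [12], [13], with moment matching to prevent cancellation.

**Lemma 6.** Even without delays and with one known affine constraint,
$$\mathfrak R_\kappa(T,V)\ge\frac{\sqrt{\epsilon\sigma}}{960q^4}\,T^{4/5}V^{1/5}-1 .$$

*Proof:* See Appendices D and F. ∎

**Theorem 2.** There is an absolute constant $c_0>0$ such that, under the conditions of this section,
$$\mathfrak R_\kappa(T,V)\ge c_0\,\frac{T^{4/5}V^{1/5}+\sqrt{DTV}}{q^5\,T^{2/q}\ln(qT)}-1 .$$

*Proof:* Average the bounds of Lemmas 5 and 6 and substitute (15). ∎

**Corollary 3.** Fix $N\ge3$, and let $\kappa=10(N+4\lceil\ln(2T)\rceil)$. Uniformly over networks, delay profiles and $1\le V\le T/D$, as $T\to\infty$,
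$$\mathfrak R_\kappa(T,V)=\tilde\Theta\big(T^{4/5}V^{1/5}+\sqrt{DTV}\big),$$
where the tilde hides powers of $\ln T$. Moreover, for each $\varepsilon>0$ and every sufficiently large fixed $\kappa$, this rate is correct within a factor $\mathcal O(T^\varepsilon)$.

*Proof:* Combine Corollary 1 with Theorem 2. Take $q=4\lceil\ln(2T)\rceil$ for the first claim and a fixed $q>2/\varepsilon$ for the second. ∎

**Remark 2.** The square root in Lemma 5 is caused by bandit observation of the constraints. In those games, one value and one gradient determine $g_{i,t}$. With gradient feedback, every player could compute and play its block of $x_{t-D}^*$, giving
$$Err(T)\le DV+2\sqrt n\,D.$$
One-point feedback is worse by a factor of nearly $\sqrt{T/(DV)}$. By (1), a single slow player is enough to cause this loss.

## V. A Counterexample for Primal-Dual Learning

Take two players with $X_i=[-1,1]$. With the Euclidean mirror map, Algorithm 1 of [1] plays $x_t=z_t+\delta_tu_t$, where $u_t$ is uniform on $\{\pm1\}^2$. Its updates are
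$$\begin{aligned}
d_{i,t}&=\big(f_{i,t}(x_t)+\tilde\lambda_{i,t}g_{i,t}(x_{i,t})\big)u_{i,t}/\delta_t,\\
z_{t+1}&=(1-\alpha_t)z_t+\alpha_t\Pi_{(1-\delta_t)X}(z_t-\alpha_td_t),\\
\lambda_{i,t+1}&=\big[(1-1/t)\tilde\lambda_{i,t}+\gamma_tg_{i,t}(x_{i,t})\big]_+ .
\end{aligned}$$
Here $\tilde\lambda_{i,t}$ is a convex combination of the local multipliers, which start at zero. Theorem 1 of [1] asserts sublinear regret when $\Phi_T=0$ for
$$\alpha_t=t^{-a_1},\quad\gamma_t=t^{a_2-1},\quad\delta_t=t^{-a_3},\qquad0\le a_2<a_3,\quad2a_2+2a_3<a_1<\tfrac12 .$$

**Proposition 1.** There is a game sequence satisfying the assumptions of [1], with $\Phi_T=0$, for which every such choice gives $\mathbf E[Reg_2(T)]/T\to1/8$.

*Proof:* Let $f_{2,t}=\frac12(x_2-x_1)^2$, with $x_1$ clipped to $[-1,1]$ outside $X$. Define the remaining functions as follows.

| | $f_{1,t}$ | $g_{1,t}$ | $g_{2,t}$ |
|---|---|---|---|
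| $t$ odd | $\frac12(x_1-1)^2$ | $x_1$ | $0$ |
| $t$ even | $\frac12x_1^2$ | $-2$ | $-2$ |

Each game is $\frac12$-strongly monotone and satisfies Slater's condition. Its equilibrium is $0$, with multiplier $1$ or $0$.

Since $\gamma_t\le2\gamma_{t+1}$, induction shows that the local multipliers vanish in odd rounds and are at most $\gamma_{t-1}$ in even rounds. In even rounds the constraints are constant, so their contribution to $d_t$ has mean zero. The costs are quadratic. Thus $d_t$ has conditional mean $F_t(z_t)$ and norm $\mathcal O(1/\delta_t)$.

Put $\bar x=(\frac12,\frac12)$ and $r_t=\mathbf E\|z_t-\bar x\|^2$. Then $F_t(\bar x)=((-1)^t/2,0)$, and $\bar x\in(1-\delta_t)X$ for large $t$. Convexity, nonexpansiveness and strong monotonicity give
$$r_{t+1}\le r_t-\alpha_t^2r_t-\alpha_t^2(-1)^t\,\mathbf E[z_{1,t}-\tfrac12]+\mathcal O(\alpha_t^3/\delta_t^2).$$
Divide by $\alpha_t^2$ and sum. Pair consecutive alternating terms using $\|z_{t+1}-z_t\|=\mathcal O(\alpha_t)$. This yields
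$$\sum_{t\le T}r_t=\mathcal O\big(T^{2a_1}+T^{1-a_1+2a_3}\big)=o(T).$$
The claim follows because $Reg_2(T)=\frac12\sum_tx_{2,t}^2$ and $\delta_t\to0$. ∎

**Remark 3.** The method learns the equilibrium of the averaged game, which need not be the common equilibrium of the individual games. The proof in [1] uses the optimality condition with multiplier $\gamma_t\lambda_t^*$ while treating $\lambda_t^*$ as bounded. That requires the true multipliers to tend to zero. Algorithm 1 of this paper takes the positive part of each $g_t(x_t)$ before averaging over time.

## VI. Conclusion

The minimax rate for learning a moving variational GNE from delayed one-point feedback is $T^{4/5}V^{1/5}+\sqrt{DTV}$, in the sense of Corollary 3. Heterogeneous feedback and communication delays enter through the single quantity $D$. The tuning uses a known bound $V$, and the version for long delays uses centroids whose computational cost we have not analyzed. Adaptation to unknown $V$ and the exact rate in small fixed dimensions are not settled here.

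## Appendix

### A. Proof of Lemma 2

Let $x^{(b)}$ be the random point (5) with radius $\delta^b$. Put
$$J_t^1=\mathbf E F_t(x^{(1)}),\qquad J_t^2=\mathbf E\nabla P_t(x^{(2)}),\qquad J_t=J_t^1+J_t^2 .$$
By (6), both estimates have mean $G=\nu+B^{-1}\sum_tJ_t$. Since $\|J_t\|\le2\kappa^2$ and $\|\nu\|\le2\kappa^2\sqrt N$, we have $\|G\|\le M$.

By (5), $\|J_t^1-F_t(p)\|\le C\delta$. Convexity and Lipschitz continuity of $P_t$ give
$$\langle J_t^2,p-x_t^*\rangle\ge\mathbf E\langle\nabla P_t(x^{(2)}),x^{(2)}-x_t^*\rangle-C\delta^2\ge P_t(p)-C\delta^2 .$$
Lemma 1 and Young's inequality now imply
$$\langle J_t,p-x_t^*\rangle\ge\frac\mu2\|p-x_t^*\|^2-C\delta^2 .$$
We have $v\le2\kappa$ and $\|p-x_t^*\|^2\ge\frac12\|p-x\|^2-v^2$. Therefore
$$\langle J_t,p-x\rangle\ge\frac\mu4\|p-x\|^2-C(\delta^2+v).$$
The projection property $\langle z_i-p_i,p_i-x_i\rangle\ge0$ gives
$$\langle\nu,z-x\rangle\ge2\kappa^2\|z-p\|\ge-\langle J_t,z-p\rangle .$$
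Adding the last two displays and averaging over $t$ proves (10).

The estimate $\hat G^a-\nu$ is an average of $B$ independent vectors. By (4) and (5), each has second moment at most
$$C\delta^{-2}+C\delta^{-4}(\|p-x\|+v+\delta^2)^2 .$$
Together with $v^2\le2\kappa v$, this proves (11). Finally,
$$\mathbf E[\hat G^2\mid\text{labels}]-G=\frac1B\sum_t\big(4\,\mathbb 1\{a_t=2\}J_t^{b_t}-J_t\big).$$
The summands are independent, centered, and bounded by $C$, which proves (12). ∎

### B. Proof of Lemma 3

Put $\xi=\max_k\|\hat G_k^1-G_k\|$. We first establish the certificate bound (cf. [16])
$$\mathcal E(\pi)\le2\theta M\max_k\|H_k\|.\tag{16}$$
This is immediate if some $H_k=0$, so assume otherwise.

Grünbaum's theorem [20] states that each side of a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Hence
$$\mathrm{vol}(Q_{K+1})\le(1-1/e)^K\,\mathrm{vol}(Q_1)<\theta^n\,\mathrm{vol}(Q_1).$$
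For any $y\in Q_1$, the set $(1-\theta)y+\theta Q_1\subseteq Q_1$ therefore contains a point $y'$ removed by some cut $k$. For that $k$,
$$\langle H_k,y_k-y\rangle\le\langle H_k,y'-y\rangle\le2\theta M\|H_k\|.$$
Since $\mathcal E(\pi)=\max_{y\in Q_1}\sum_k\pi_k\langle H_k,y_k-y\rangle$, the minimax theorem proves (16). As $\|H_k\|\le2M+\xi$, it follows that $\mathcal E(\pi)\le5\theta M^2+\xi^2$.

Let bars denote averages with weights $\pi_k$. Substituting $G_k=H_k-y_k-(\hat G_k^1-G_k)$ and using Young's and Jensen's inequalities gives
$$\sum_k\pi_k\langle G_k,y_k\rangle\le\mathcal E(\pi)-M\|\bar H\|+\tfrac12\xi^2-\tfrac12\|\bar y\|^2 .\tag{17}$$
Also,
$$\|\bar G\|^2\le\|\bar G\|(\|\bar H\|+\xi+\|\bar y\|)\le M\|\bar H\|+\tfrac12\|\bar G\|^2+\xi^2+\|\bar y\|^2 .$$
Thus $\frac14\|\bar G\|^2\le\frac12(M\|\bar H\|+\xi^2+\|\bar y\|^2)$. Adding this to (17) proves (13). ∎

### C. Proof of Lemma 4

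Let $G_k$ be the conditional mean from Lemma 2. Put $\xi_k^a=\hat G_k^a-G_k$ and $r=\|c-x\|$. Bars again denote $\pi$-averages. Nonexpansiveness in (9) and $c=z_k-4\alpha y_k$ give
$$\begin{aligned}
\|c^+-x\|^2\le{}&r^2-2\alpha\sum_k\pi_k\langle G_k,z_k-x\rangle\\
&+8\alpha^2\Big(\sum_k\pi_k\langle G_k,y_k\rangle+\tfrac14\|\bar G\|^2\Big)+2\alpha^2\Big\|\sum_k\pi_k\xi_k^2\Big\|^2\\
&-2\alpha\sum_k\pi_k\langle\xi_k^2,c-x\rangle .
\end{aligned}\tag{18}$$

*First line.* We have $\|p_k-c\|\le4\alpha M\le C\delta$. By (10), this line is at most
$$(1-\mu\alpha/4)r^2+C\alpha(\delta^2+v).$$

*Second line.* Apply Lemma 3, bound maxima by sums, and use (11). Since $\alpha\theta=\delta^2$, its expectation is at most
$$40M^2\alpha\delta^2+\frac{C\alpha^2K}{B\delta^4}(r^2+\delta^2+v).$$
This $C$ does not depend on $C_1$. For sufficiently large $C_1$, the expression is at most $\mu\alpha r^2/16+C\alpha(\delta^2+v)$.

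*Third line.* Let $\mathcal H$ be generated by all labels of the stage and all $u_t$ with $a_t=1$. The points $z_k$, the means $G_k$ and the weights $\pi_k$ are $\mathcal H$-measurable. Given $\mathcal H$, the variables $u_t$ with $a_t=2$ retain their original law. Consequently, $\mathbf E[\xi_k^2\mid\mathcal H]$ is the vector in (12) for window $k$.

Since $K/B\le\delta^2$, the expectation of this line is at most
$$2\alpha r\,\mathbf E\max_k\big\|\mathbf E[\xi_k^2\mid\mathcal H]\big\|\le2\alpha r\sqrt{CK/B}\le\mu\alpha r^2/16+C\alpha\delta^2 .$$
Adding the three estimates completes the proof. ∎

### D. Common Tools for Lemmas 5 and 6

*Gaussian comparison.* Suppose random vectors $U,U'$ have norms at most $\epsilon s$ and equal mixed moments of every degree below $q$. If $W$ is an independent standard Gaussian vector, then
$$\mathrm{TV}(U+sW,\;U'+sW)\le\epsilon^q.\tag{19}$$
This is a standard moment comparison (cf. [18], [19]). To verify it, rescale to $s=1$. Let $p,p'$ be the two densities and $\phi$ the standard Gaussian density. Expanding the identity $\int\phi(x-a)\phi(x-b)/\phi(x)\,dx=e^{\langle a,b\rangle}$ gives
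$$\int\frac{(p-p')^2}{\phi}=\sum_{l\ge q}\frac{\|\mathbf EU^{\otimes l}-\mathbf EU'^{\otimes l}\|^2}{l!}\le4\epsilon^{2q}.$$
The Cauchy–Schwarz inequality yields (19).

*Two lists with equal moments.* Define
$$A^+=\big(\cos\tfrac{2l\pi}q\big)_{l\in[q]},\qquad A^-=\big(\cos\tfrac{(2l-1)\pi}q\big)_{l\in[q]}.$$
A trigonometric polynomial of degree below $q$ has the same average over any $q$ equally spaced angles. Thus the lists have equal power sums of degree below $q$, and both have mean zero.

Uniform random permutations of the lists also have equal mixed moments of degree below $q$. Indeed, each such moment is a symmetric polynomial of degree below $q$, and hence a polynomial in those power sums.

The maxima of the lists are $1$ and $\cos(\pi/q)$. Summing the cosines shows that their mean absolute values are $\frac2q\cot\frac\pi q$ and $\frac2q\csc\frac\pi q$. The second exceeds the first by
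$$\frac2q\tan\frac\pi{2q}\ge\frac3{q^2}.\tag{20}$$

*Truncation.* Each construction uses at most $3q^2T$ independent Gaussian variables. Those with law $\mathcal N(0,\sigma^2)$ are conditioned to lie in $[-\frac1{2q},\frac1{2q}]$. Those with law $\mathcal N(0,q\sigma^2)$ are conditioned to lie in $[-1,1]$. They remain independent and centered.

Each restriction fails with probability at most $2(qT)^{-8}$, so conditioning changes a prior by at most $1/(4T)$ in total variation. We compare the unconditioned models, extending each player's rule arbitrarily to inadmissible observations. A distance of at most $2T\epsilon^q=1/(2T)$ between those models gives a distance of at most $1/T$ after conditioning.

*From indistinguishability to regret.* Both constructions use $X_3=[-1,1]^q$ and $X_i=[-1,1]$ for $i\ne3$. Each cost depends only on its owner's action. We construct priors indexed by $\omega=\pm1$, supported on admissible sequences, with the following properties for some $\Delta,h\ge0$:

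(i) $x_{2,t}^*=-x_{1,t}^*$, and $f_{i,t}(x_i)-f_{i,t}(x_{i,t}^*)\ge x_{i,t}^*-x_i-5\Delta^2$ for $i=1,2$.

(ii) $\mathbf E_\omega R_g\ge\mathbf E_\omega\sum_t(x_{1,t}+x_{2,t})-Th$.

(iii) For any algorithm, the two laws of $(x_1,\dots,x_T)$ are within $1/T$ in total variation.

By (iii), the two expectations of $\sum_tx_{1,t}$ differ by at most $2$. Combining (i) and (ii) gives, for either $\omega$,
$$\mathbf E_\omega Reg_1+\mathbf E_{-\omega}Reg_2+\mathbf E_{-\omega}R_g\ge\sum_t\big(\mathbf E_\omega x_{1,t}^*-\mathbf E_{-\omega}x_{1,t}^*\big)-T(10\Delta^2+h)-2 .\tag{21}$$
Each term on the left is at most the algorithm's worst-case value. The right side is therefore a lower bound on $3\mathfrak R_\kappa(T,V)$.

### E. Proof of Lemma 5

*Construction.* Relabel the players so that $D=1+\tau_j+d(j,3)$ for some $j$. All costs are $\frac12\|x_i-\mathbf 1\|^2$. Set
$$\chi=\frac{1-\cos(\pi/q)}2,\qquad v=\frac{DV}{2\sqrt q\,T},\qquad\Delta=\frac\epsilon4\sqrt{\frac{\sigma DV}{q^3T}},\qquad h=\frac{2\Delta^2}\chi .$$
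Since $\chi\ge q^{-2}$, we have
$$v\le\frac14,\qquad\Delta\le\frac1{8q^2},\qquad h\le2q^2\Delta^2,\qquad2\sqrt{2q}\,h\le\frac{\epsilon^2\sigma v}{\sqrt2}.\tag{22}$$

Divide time into blocks of $D$ rounds. Draw the following objects independently:

- For each block, a uniform point of $[-v,v]^q$, denoted $w_t^*$ throughout the block.
- For each round, a matrix $Z_t\in\mathbb R^{2q\times q}$ with $\mathcal N(0,\sigma^2)$ entries and a vector $\zeta_t\in\mathbb R^{2q}$ with $\mathcal N(0,q\sigma^2)$ entries. These are truncated as in Appendix D.
- For each round, a vector $\beta_t\in\mathbb R^{2q}$. It is obtained by stacking independent random permutations of $A^\omega$ and $A^{-\omega}$, and subtracting $1-\chi$ from every entry.

The two halves of $\beta_t$ have maxima $\omega\chi$ and $-\omega\chi$. Its mixed moments of degree below $q$ do not depend on $\omega$, and $\|\beta_t\|\le2\sqrt{2q}$.

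Write $w=x_3$ and $\mathbf s=\mathrm{col}(\mathbf 1_q,-\mathbf 1_q)$. The $3q$ constraints are
$$g_t(x)=\begin{pmatrix}(\mathbf 1+\Delta\mathbf s)x_1+(\mathbf 1-\Delta\mathbf s)x_2+h\beta_t+Z_t(w-w_t^*)\\ w-w_t^*\end{pmatrix}.$$
Players 1 and 2 own their respective linear terms. Player 3 owns $\mathrm{col}(Z_tw+\zeta_t,\,w)$. The remaining constant,
$$\mathrm{col}(h\beta_t-Z_tw_t^*-\zeta_t,\,-w_t^*),$$
is added to the share of player $j$.

*Equilibrium.* We claim that
$$x_{1,t}^*=-\omega\Delta,\qquad x_{2,t}^*=\omega\Delta,\qquad x_{3,t}^*=w_t^*,\qquad x_{i,t}^*=1\quad(i>3).$$
At this point the first $2q$ constraints equal $h(\beta_t-\omega\chi\mathbf s)$. They are nonpositive, and each half contains an active row. The last $q$ constraints are all active.

Choose an active row $l$ from the first half if $\omega=1$, and from the second half otherwise. Give it multiplier $1$. Give the last $q$ rows the nonnegative multipliers $\mathbf 1-w_t^*-Z_{t,l}^\top$, where $Z_{t,l}$ is row $l$ of $Z_t$. Give all other rows multiplier zero. The weighted constraint gradients sum to $-F_t(x_t^*)$, which proves (2).

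The multiplier has norm at most $1+2\sqrt q$. Each row of $\nabla g_t$ has norm at most $2$, and each entry of $g_{i,t}$ is bounded by $4$. Hence Assumptions 1–3 hold for $\kappa\ge10(N+q)$. Also $g_t(-\mathbf 1)\le-\frac12\mathbf 1$. There are at most $T/D$ equilibrium jumps, each of length at most $2v\sqrt q$, so $\Phi_T\le V$.

Property (i) follows by expanding the costs. For (ii), $R_g$ is at least the average of the first $2q$ entries of $\sum_tg_t(x_t)$. The entries of $\beta_t$ average to $\chi-1\ge-1$, and $Z_t$ is centered and independent of $(w_t,w_t^*)$. This proves (ii).

*Indistinguishability.* Work with untruncated Gaussians. Each player's feedback depends only on its own action, so information passes between players only through messages. The point $w_t^*$ enters only the feedback of player $j$ for the current block. By the choice of $j$, that feedback cannot affect player 3 until the block has ended. Thus $w_t$ is independent of $w_t^*$, and
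$$\mathbf P_\omega\big(\|w_t-w_t^*\|\le\epsilon v\big)\le\epsilon^q.\tag{23}$$

All feedback from round $t$ is determined, in the same way under both priors, by $x_t$, $w_t^*$, and
$$Y_t=Z_tw_t+\zeta_t,\qquad Y_t'=h\beta_t+Z_t(w_t-w_t^*).$$
Condition on the algorithm's randomness, the sequence $(w_t^*)$, and the earlier pairs $(Y,Y')$. Then $x_t$ is fixed, and the law of $Y_t$ does not depend on $\omega$. Given also $Y_t$, the rows of $Z_t$ are independent Gaussians with covariance
$$\sigma^2\Big(I-\frac{w_tw_t^\top}{\|w_t\|^2+q}\Big)\succeq\frac{\sigma^2}2I .$$
Up to a shift common to both priors, $Y_t'$ is therefore $h\beta_t+sW$, where $W$ is an independent standard Gaussian vector and $s\ge\sigma\|w_t-w_t^*\|/\sqrt2$.

Outside the event in (23), (22) gives $\|h\beta_t\|\le\epsilon s$. By (19), the two conditional laws of $Y_t'$ are then within $\epsilon^q$.

Couple the two runs with the same algorithmic randomness and the same $(w_t^*)$. While they agree, use the same $Y_t$ and couple $Y_t'$ maximally. The first disagreement occurs in any given round with probability at most $2\epsilon^q$. The total distance is at most $2T\epsilon^q$, and truncation gives (iii).

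Finally, apply (21) with $\omega=-1$. The equilibrium gap is $2\Delta$ per round, and (22) gives $10\Delta^2+h\le\Delta$. Hence $3\mathfrak R_\kappa(T,V)\ge T\Delta-2$. ∎

### F. Proof of Lemma 6

*Construction.* Set
$$\Delta=\frac{\sqrt{\epsilon\sigma}}{80q^2}\Big(\frac VT\Big)^{1/5},\qquad\ell=\big\lceil(T/V)^{4/5}\big\rceil.$$
Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(x)=\min\{1,[3\Delta-|x|]_+/(2\Delta)\}$. Then $|\varphi|\le2\Delta$, and $\Delta\varphi'$ is $\frac12$-Lipschitz.

On each block of $\ell$ rounds, let $\vartheta_t$ equal an independently and uniformly chosen entry of $A^\omega$. Let the $\zeta_t$ be independent truncated $\mathcal N(0,\sigma^2)$ variables. The only constraint is $x_1+x_2\le0$, with shares $x_1$ and $x_2$. Put
$$f_{1,t}(x_1)=\tfrac12(x_1-1)^2+[x_1]_+^2-\Delta\vartheta_t\varphi(x_1)+\zeta_t,$$
and $f_{i,t}=\frac12\|x_i-\mathbf 1\|^2$ for $i>1$.

*Equilibrium.* The slopes of $f_{1,t}'$ lie in $[\frac12,\frac72]$. Direct substitution verifies (2) with
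$$x_{1,t}^*=-x_{2,t}^*=\frac\Delta8(3\vartheta_t-|\vartheta_t|),\qquad\lambda_t^*=1+x_{1,t}^*,$$
and $x_{i,t}^*=\mathbf 1$ for $i>2$. Assumptions 1–3 hold, and $\Phi_T\le2\Delta T/\ell\le V$.

The function $f_{1,t}(x)+x-\frac12-\zeta_t$ is at least $-2\Delta^2$ everywhere and at most $3\Delta^2$ at $x_{1,t}^*$. This gives (i) for player 1, and expanding the cost gives it for player 2. Property (ii) holds with $h=0$.

*Indistinguishability.* Again use untruncated Gaussians. Suppose we are given $Y_t=2\Delta^2\vartheta_t+\sigma W_t$, with independent standard Gaussians $W_t$. Put $r_t=-\varphi(x_{1,t})/(2\Delta)\in[-1,1]$. With a fresh standard Gaussian $W_t'$, the variable
$$r_tY_t+\sigma\sqrt{1-r_t^2}\,W_t'$$
has the conditional law of the unknown part $-\Delta\vartheta_t\varphi(x_{1,t})+\zeta_t$ of the feedback. The whole interaction can therefore be simulated from $(Y_t)$ without knowing $\omega$.

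Within a block, the signal vector has norm at most $2\Delta^2\sqrt\ell\le\epsilon\sigma$. Its moments of degree below $q$ agree under the two priors. Applying (19) to each of the at most $T$ independent blocks, and then truncating, proves (iii).

By (20), $\mathbf E_+x_{1,t}^*-\mathbf E_-x_{1,t}^*\ge3\Delta/(8q^2)$. Since $10\Delta^2\le\Delta/(8q^2)$, (21) gives
$$3\mathfrak R_\kappa(T,V)\ge\frac{T\Delta}{4q^2}-2 .$$
Substituting $\Delta$ completes the proof. ∎
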